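# The Limits of Parallel Speculative Decoding: Optimal Round Counts from the Divergence of Two Continuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel and semi-autoregressive drafters propose a block of tokens without seeing most of the tokens inside it. This restriction limits the speed of speculative decoding, however large the drafter is. Zhao and Cai (2026) gave an exact expression for the expected number of decoding rounds of a given drafter, and asked which property of the target determines the best achievable value. We answer this question up to universal constants, for every target, block size and conditioning order. The optimum is set by how quickly the next-token distributions along two independent continuations of a prefix move apart. The relevant distance is total variation under standard verification, and squared Hellinger distance when the verifier is optimized as well. Draft trees and verifiers with memory gain at most a further logarithmic factor. We then show that cross-entropy training, weighted by the drafter's own survival probabilities, has no bad fixed points. Each uses at most three times the optimal number of rounds, and the constant three is tight. This yields a polynomial-time $(3+\varepsilon)$-approximation for any fixed conditioning order. For first-order drafters, beating a factor of two is as hard as doing so for vertex cover.

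## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples exactly from a large *target* model while calling it fewer times than there are tokens. In each round a cheap *drafter* proposes $B$ tokens, and one target call determines how many to keep. Recent drafters produce the whole block at once. In a parallel drafter each position sees only the committed text. In a semi-autoregressive (semi-AR) drafter such as DSpark (Cheng et al., 2026), it also sees the preceding draft token.

Zhao and Cai (2026) expressed the expected number of decoding rounds (EDR) of such a drafter through a Markov reward process and trained on it directly. The speeds they obtain vary widely across domains, and they leave open what makes a target intrinsically hard to draft.

**Challenges in characterizing the optimum.** The best drafter solves a control problem with one state per prefix. Entropy does not describe its value, since independent uniform tokens can be drafted perfectly. A rejection costs a round, but it also shows the drafter everything generated so far, so the best drafter must choose where to be rejected. A fundamental limit should also hold when the verification rule changes. This leads to the question:

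> *Which property of the target determines the fewest rounds achievable with parallel drafting, and can a near-optimal drafter be found efficiently?*

**Our contributions.** For parallel drafters the answer is a simple experiment. Sample two independent continuations of the current prefix. At each position, stop with probability equal to the distance between their next-token distributions. Then restart from that point of the first continuation. Up to a universal constant, the expected number of segments needed to reach the end of the text is the optimal number of rounds.

Our results are as follows.

- **A characterization of the optimum.** We prove this statement and its extension to semi-AR drafters, for standard verification and for the best verifier (Theorem 1).
- **A limit for trees and memory.** With $K$ drafts per round and a verifier with arbitrary memory, the round count falls by at most a factor $O(\log(2KB))$ (Theorem 2).
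- **A global guarantee for a local loss.** Survival-weighted cross-entropy is within a tight factor of three of optimal (Theorem 3). It needs no value function. By contrast, EDR itself has local minima that lose a factor $\Omega(B)$ (Proposition 1).
- **An algorithm and a hardness result.** A near-optimal drafter can be computed from polynomially many rollouts. For first-order drafters a constant-factor loss is unavoidable unless P = NP (Theorem 4).

## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary containing EOS. For distributions on $\mathcal V$, put
$$\mathsf{TV}(\mu,\nu)=\sum_v[\mu(v)-\nu(v)]_+,\qquad \mathsf H^2(\mu,\nu)=1-\sum_v\sqrt{\mu(v)\nu(v)}.$$
Each $d\in\{\mathsf{TV},\mathsf H^2\}$ is symmetric, convex in each argument, and at most $1$. Moreover
$$d(\mu,\nu)\le\kappa\,[d(\mu,\pi)+d(\pi,\nu)],\tag{1}$$
with $\kappa=1$ for $\mathsf{TV}$ and $\kappa=2$ for $\mathsf H^2$. We write $a\wedge b=\min\{a,b\}$.

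**Target distribution.** The output $X\sim p$ ends at its first EOS. The position $N$ of this EOS is assumed bounded, and we pad sequences with EOS after it. Write $p_t^x=p(\cdot\mid x_{<t})$, defined arbitrarily on prefixes of probability zero.

**Draft distribution.** Fix a block size $B\ge1$ and an order $k\ge0$. A *plan* $r=(r_t)_{t\ge1}$ is a sequence of next-token distributions in which $r_t^x$ depends on $x$ only through the last $k$ tokens $x_{t-k:t-1}$. A *drafter* $q$ assigns a plan $(q_{n,t})_t$ to each committed prefix $x_{\le n}$. Thus $q_{n,t}^x$ is a function of the *context*
$$c_{n,t}(x)=(x_{\le n},\,x_{t-k:t-1}).$$
Parallel drafters have $k=0$, and first-order drafters have $k=1$.

**Token and block verification.** Consider a round that starts after position $n$ with plan $r$. We describe both usual verifiers by drawing the output $X$ first and then deciding where the round ends. The round ends no later than position $(n+B+1)\wedge N$. Let $U$ and $U_t$ be independent uniform variables on $[0,1]$.

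- *Token verification*, the standard rule, ends the round at the first $t$ with $U_t\,p_t^X(X_t)>r_t^X(X_t)$ (Zhao and Cai, 2026, Section 3.1). Given the past, this happens with probability $\mathsf{TV}(p_t^X,r_t^X)$.
- *Block verification* (Sun et al., 2025; see Appendix A) ends it at the first $t$ with $\Lambda_t<U$, where
$$\Lambda_t=\prod_{n<s\le t}\frac{r_s^X(X_s)}{p_s^X(X_s)}.\tag{2}$$

**General decoders.** In each round, a *decoder* chooses a plan, possibly at random and depending on its history, and draws a fresh $B$-token draft from it. By an arbitrary rule, it then commits a prefix of the draft followed by one more token. A committed EOS counts as this last token.

We require losslessness in every round: given all plans chosen so far and the blocks committed in earlier rounds, the remaining output has law $p(\cdot\mid x_{\le n})$. Both verifiers above satisfy this. Conditioning on the plan prevents a decoder from sampling the target sequentially and presenting the result as its draft.

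**Decoding rounds and mean accepted length.** Let $T(q)$ be the expected number of rounds of $q$ under token verification. This is the EDR objective. Put $T^*_{\rm tok}=\inf_qT(q)$, and let $T^*_{\rm any}$ be the infimum of the expected number of rounds over all decoders. In each case, the mean accepted length $\mathsf{MAL}$ is $\mathbb EN$ divided by the expected number of rounds.

## 3 Main Results

Section 3.1 characterizes the optimal round count, and Section 3.2 treats trees and memory. Section 3.3 gives the training guarantee. Section 3.4 concerns computation.

### 3.1 The Divergence Count

Fix $d\in\{\mathsf{TV},\mathsf H^2\}$. We scan $X\sim p$ from left to right and divide it into segments. A segment opened after position $n$ tosses a coin at each position $t=n+1,\dots,n+B$. It closes at the first success, and at the latest at $(n+B+1)\wedge N$. It remains to specify the coins.

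**Definition 1 (parallel drafters).** For each segment, draw an independent continuation $Y\sim p(\cdot\mid X_{\le n})$. The coin at $t$ succeeds with probability $d(p_t^X,p_t^Y)$. Let $\Psi_d(p)$ be the expected number of segments.

A semi-AR drafter can tell two continuations apart when their last $k$ tokens differ. We therefore compare $X$ with a continuation that has the same context and whose own segment is still open.

**Definition 2 (any order).** For prefixes $x,y$ of length $t-1$, write $x\sim y$ if $c_{n,t}(x)=c_{n,t}(y)$. Recursively in $t$, set
$$\mu_{n,t}(x)=p(x)\,\mathbf 1\{\text{no EOS in }x\}\prod_{n<s<t}\big(1-h_{n,s}(x_{<s})\big),$$
$$h_{n,t}(x)=\frac{\sum_{y\sim x}\mu_{n,t}(y)\,d(p_t^x,p_t^y)}{\sum_{y\sim x}\mu_{n,t}(y)},\tag{3}$$
with $0/0=0$. The coin at $t$ succeeds with probability $h_{n,t}(X_{<t})$. The *divergence count* $\Phi_d(p)$ is the expected number of segments.

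Neither definition involves a drafter, a verifier or an optimization. The following theorem is proved in Appendix B.1.

**Theorem 1.** *For every target $p$, block size $B$ and order $k$,*
$$\tfrac14\,\Phi_{\mathsf{TV}}\le T^*_{\rm tok}\le2\,\Phi_{\mathsf{TV}},\qquad\quad \tfrac1{10}\,\Phi_{\mathsf H^2}\le T^*_{\rm any}\le18\,\Phi_{\mathsf H^2}.$$
*The last upper bound is achieved by a drafter with block verification. For $k=0$, the same bounds hold with $\Psi$ in place of $\Phi$.*

Three remarks follow.

- *What makes a target hard.* Difficulty is the sensitivity of later predictions to sampled tokens that the drafter cannot see. Randomness that leaves later predictions unchanged costs nothing.
- *Measuring the limit.* For $k=0$, an unbiased sample of $\Psi_d$ costs one rollout and a second continuation over each segment. This is about $2N$ generated tokens, and no drafter has to be trained.
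- *The value of better verification.* We always have $\mathsf{MAL}^*_{\rm any}\le9\,(\mathsf{MAL}^*_{\rm tok})^2$ (Appendix B.1), and the square is attained. Take a binary chain that repeats its last token with probability $\frac12+\varepsilon$, where $\varepsilon\le\frac14$, $k=0$ and $N\ge B\ge\varepsilon^{-2}$. Two continuations differ at each position with conditional probability at least $\frac38$. After a difference, their predictions have $\mathsf{TV}=2\varepsilon$ and $\mathsf H^2=\Theta(\varepsilon^2)$. Hence $\mathsf{MAL}^*_{\rm tok}=\Theta(1/\varepsilon)$ and $\mathsf{MAL}^*_{\rm any}=\Theta(1/\varepsilon^2)$.

### 3.2 Draft Trees and Verifiers with Memory

A *$K$-draft decoder* has $K$ drafters of order $k$. In each round it draws one draft from each. Given the decoder's entire past, each draft has its drafter's law, but the drafts may be coupled arbitrarily. The decoder commits a prefix of one draft and one more token, using any rule and any memory. Only the final output is required to have law $p$.

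This class includes every tree of depth $B$ with $K$ leaves that is determined by the committed prefix. The next theorem is proved in Appendix B.2.

**Theorem 2.** *There is a universal constant $C$ such that every $K$-draft decoder uses at least $\Phi_{\mathsf H^2}/(C\log(2KB))$ rounds in expectation.*

The dependence on $K$ is necessary. Suppose that $k=0$ and the target writes each of a sequence of fair bits twice. Then $\Psi_{\mathsf H^2}=\Omega(N)$, whereas the full binary tree of depth $B=\log_2K$ commits $B+1$ tokens per round.

### 3.3 Survival-Weighted Cross-Entropy

We return to token verification. Given the output, a round that starts after $n$ reaches position $t$ with probability
$$w_{n,t}^q(x)=\mathbf 1\{\text{no EOS in }x_{<t}\}\prod_{n<s<t}\min\Big\{1,\frac{q_{n,s}^x(x_s)}{p_s^x(x_s)}\Big\}.$$
Given that it reaches $t$ with context $c$, the next output token has law
$$\bar p_{n,t}(\cdot\mid c)=\frac{\sum_{y:\,c_{n,t}(y)=c}p(y)\,w^q_{n,t}(y)\,p_t^y}{\sum_{y:\,c_{n,t}(y)=c}p(y)\,w^q_{n,t}(y)},\tag{4}$$
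where $y$ ranges over prefixes of length $t-1$.

Call $q$ *calibrated* if $q_{n,t}=\bar p_{n,t}$ at every draft position where (4) is defined. The weight at $t$ involves only earlier positions of the same block. A calibrated drafter therefore exists and can be built from left to right.

Let $\omega^q_{n,t}$ be the probability, given the output, that position $t$ is produced in a round starting after $n$. With sums over $n<t\le(n+B)\wedge N$, define
$$\mathsf{Cal}(q)=\mathbb E\sum_{n,t}\omega^q_{n,t}\,\mathsf{TV}(\bar p_{n,t},q_{n,t}),\qquad \mathsf{CE}(q';q)=-\mathbb E\sum_{n,t}\omega^q_{n,t}\log q'_{n,t}(X_t).$$
The second quantity is the cross-entropy of $q'$ on the positions that $q$ actually verifies. It is minimized at $q'=\bar p$. Let
$$\Delta(q)=\frac{\mathsf{CE}(q;q)-\mathsf{CE}(\bar p;q)}{\mathbb EN}$$
be the excess loss per token. The proof of the next theorem is in Appendix B.3.

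**Theorem 3.** *For every target, block size, order and drafter $q$,*
$$T(q)\le3\,T^*_{\rm tok}+\mathsf{Cal}(q),\qquad\text{and hence}\qquad \frac1{\mathsf{MAL}(q)}\le\frac3{\mathsf{MAL}^*_{\rm tok}}+\sqrt{\frac{\Delta(q)}2}.$$
*In particular, every calibrated drafter has $T(q)\le3T^*_{\rm tok}$. The constant $3$ cannot be reduced, even for $k=0$.*

Two features matter for training.

- *Only within-block weights are needed.* We have $\omega^q_{n,t}=\omega^q_{n,n+1}w^q_{n,t}$, and the first factor depends only on the committed prefix. Dropping it does not change the minimizer (4). It suffices to weight cross-entropy by $w^q_{n,t}$, held fixed during differentiation.
- *Limited capacity.* For any competitor $q'$, the proof gives $T(q)\le3T(q')+\Gamma$. Here $-\Gamma$ is the derivative of $\mathsf{CE}(\cdot\,;q)$ at $q$ when the logits move along one particular $[0,1]$-valued function of the token and context. A competitor that is more than three times faster thus supplies a descent direction.

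Neither unweighted cross-entropy nor local minimization of EDR has such a guarantee (Appendix B.4).

**Proposition 1.** *Let $k=0$.*

*(a) For $B=3m+1$ with $m\ge2$, there is a target for which $T$ has a local minimum of value at least $\frac{B-1}6\,T^*_{\rm tok}$.*

*(b) There are targets for which the minimizer of unweighted cross-entropy uses $\Omega(\sqrt B)\,T^*_{\rm tok}$ rounds.*

### 3.4 Computing a Near-Optimal Drafter

The recursion (4) can be run on samples.

> **Algorithm 1: a plan for the prefix $x_{\le n}$.** For $t=n+1,\dots,n+B$:
> 1. Draw $M$ fresh continuations $Y\sim p(\cdot\mid x_{\le n})$.
> 2. Give each the weight $w^q_{n,t}(Y)$, computed from the positions already fitted.
> 3. Let $q_{n,t}(\cdot\mid c)$ be the weighted empirical law of $Y_t$ among the continuations with context $c$. Choose it arbitrarily if their total weight is zero.

**Theorem 4.** *(a) Let $0<\varepsilon<1$ and $M\ge B^2|\mathcal V|^{k+1}/\varepsilon^2$. Running Algorithm 1 at the start of each round gives at most $3T^*_{\rm tok}/(1-\varepsilon)$ rounds in expectation.*

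*(b) Let $k=1$, and consider targets that concatenate independent words, each uniform on an explicit list. For any $\varepsilon>0$, a polynomial-time $c$-approximation of $T^*_{\rm tok}$ or of $T^*_{\rm any}$ gives a polynomial-time $(c+\varepsilon)$-approximation of the minimum vertex cover size.*

The proof is in Appendix B.5. The rollouts in (a) are the cost of fitting the drafter and are not counted as decoding rounds.

Vertex cover is NP-hard to approximate within $1.36$ (Dinur and Safra, 2005). Under the Unique Games Conjecture it is hard within every factor below $2$ (Khot and Regev, 2008), and a recent preprint states this unconditionally (OpenAI, 2026). So unless P = NP, no efficiently computable formula gives the optimum for all orders up to a factor $1+o(1)$.

## 4 Related Work

### 4.1 Literature Review

**Limits of speculative decoding.** Yin et al. (2024) compute the expected number of rejections of a given autoregressive drafter. Sun et al. (2025) optimize the verification of a single block. Pankratov and Alistarh (2026) and Pan (2026) obtain accepted lengths for draft trees that grow logarithmically in the budget, with rates given by entropy or cross-entropy. Anari et al. (2025) use the gain of sequence-level over token-level acceptance to bound worst-case rounds with any-order oracles.

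Closest to Theorem 1 are the information floors of Qiang et al. (2026). A floor is the least expected TV distance at one draft position under an order-$k$ constraint. Floors do not account for restarts. In the example behind Proposition 1(b), the mid-block floor is close to $\frac12$, yet two rounds produce the whole text.

**Training objectives for speculative drafters.** Weighting positions by prefix survival is not new. Versions appear in PARD-2 (An et al., 2026), in FReDraft (Zhang et al., 2026) and in EDR. Our contribution is the comparison with the optimal round count. Zhao and Cai (2026) prove that maximizing the accepted length of each round can lose a factor $1+1/(3B+9)$. Theorem 3 shows that a different block-local rule never loses more than three.

**Sources of the proof ideas.** Comparison with an independent copy follows Cover and Hart (1967). Charging each failure to an earlier failure of a competitor follows the paging analyses of Lund, Phillips and Reingold (1999) and Pabbaraju and Vakilian (2025). The symmetric charging in Lemma 1 resembles Pitt's (1985) vertex cover algorithm. Theorem 3 uses the Scheffé sets of density estimation (Devroye and Lugosi, 2001). Theorem 2 combines a coding argument in the style of Barron and Cover (1991) with expert tracking (Herbster and Warmuth, 1998; Blum and Burch, 2000).

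### 4.2 Comparison of Training Objectives

| Drafter | Worst-case ratio to $T^*_{\rm tok}$ | Needs a value function |
|---|---|---|
| Unweighted cross-entropy, minimizer | $\Omega(\sqrt B)$ | no |
| EDR, local minimizer | $\Omega(B)$ | yes |
| EDR, global minimizer | $1$, but NP-hard for $k=1$ | yes |
| Survival-weighted cross-entropy, fixed point | exactly $3$ | no |

## 5 Conclusion

The divergence of two continuations determines the best speed of parallel speculative decoding up to universal constants. Under standard verification, a drafter calibrated on the positions it reaches comes within a factor of three of that speed.

Several questions remain. The best polynomial-time approximation factor for first-order drafters is not determined between $2$ and $3$. The constants in Theorem 1 are not optimized, and are too large to be numerically informative for very short blocks. We have not shown that the factor $\log B$ in Theorem 2 is needed when $K$ is small. Finally, our optimum limits what a drafter sees but not its size, and we have not tested the training rule on neural drafters.

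## Appendix A. Block Verification Algorithm

We recall the verifier of Sun et al. (2025) and check the description in Section 2.

Fix the committed prefix. For a continuation $x$ of length at most $B$, let $p(x)$ and $r(x)$ be its target and draft probabilities. Put
$$a(x)=p(x)\min_{0\le j\le|x|}\frac{r(x_{\le j})}{p(x_{\le j})},\qquad b(x)=\sum_va(xv),$$
with $a(x)=0$ if $p(x)=0$ or $|x|=B+1$. Then $a(xv)\le a(x)p(v\mid x)$ and $b(x)\le a(x)\le r(x)$.

Examine the prefixes $x$ of the draft from longest to shortest. Stop at $x$ with probability $(a(x)-b(x))/(r(x)-b(x))$. Then append a token $v$ with probability proportional to $a(x)p(v\mid x)-a(xv)$.

By downward induction on $|x|$, the probability that the draft begins with $x$ and the scan stops at $x$ or at a longer prefix is $b(x)+(a(x)-b(x))=a(x)$. Since $a(\emptyset)=1$, the scan always stops. The block $xv$ is therefore committed with probability $a(x)p(v\mid x)-a(xv)$. This is also its probability under the rule "end at the first $t$ with $\Lambda_t<U$".

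## Appendix B. Proofs

### B.1 Proof of Theorem 1

We compare both sides of the theorem with an intermediate object. A *schedule* is a joint law of $X\sim p$, a set of *cuts* in $\{1,\dots,N\}$, and a plan in force at each position, subject to three conditions.

1. The plan changes only immediately after a cut.
2. For each $0\le n<N$, the first cut after $n$ is at most $(n+B+1)\wedge N$.
3. *Causality.* Let $Z_n$ record the cuts up to $n$ and the plans in force up to $n+1$. Then $Z_n$ is independent of $X$ given $X_{\le n}$.

Let $R$ be the expected number of cuts. Let $d_t=d(p_t^X,r_t^X)$, where $r$ is the plan in force at $t$, and put $D_d=\mathbb E\sum_{t\le N}d_t$.

**Lemma 1.** *(a) Some schedule has $R=\Phi_d$ and $D_d\le\Phi_d$.*

*(b) Every schedule satisfies $\Phi_d\le2R+2\kappa D_d$.*

*For $k=0$, both statements also hold for $\Psi_d$.*

*Proof of (a).* Cut where the segments close. For $\Phi_d$, let the plan in each context be the $\mu_{n,t}$-weighted average of the distributions $p_t^y$ with that context. Convexity gives $d_t\le h_{n,t}(X_{<t})$. For $\Psi_d$, use the plan $(p_t^Y)_t$.

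Both schedules are causal. In both, $d_t$ is at most the conditional probability of closing at $t$. This includes $t=n+B+1$, where closing is certain. Summing over $t$ gives $D_d\le R$.

*Proof of (b).* Run the scan and the schedule independently given $X$. Consider a segment opened after $n$, and condition on $X_{\le n}$, $Z_n$ and the scan so far. By causality, $X$ still has law $p(\cdot\mid X_{\le n})$. The plan $r$ in force at $n+1$ is now fixed.

Let $\tau$ be the end of the segment and $\sigma$ the first cut after $n$. We claim that
$$\Pr(\tau<\sigma)\le\Pr(\sigma\le\tau)+2\kappa\,\mathbb E\sum_{n<t\le\tau}d_t.\tag{5}$$
Adding $\Pr(\sigma\le\tau)$ to both sides gives
$$1\le2\Pr(\sigma\le\tau)+2\kappa\,\mathbb E\sum_{n<t\le\tau}d_t.$$
The segments are disjoint, and $\sigma\le\tau$ means that the segment contains a cut. Taking expectations and summing over segments therefore proves (b). It remains to prove (5).

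*The case of $\Phi_d$.* By causality, $\gamma_t(x)=\Pr(\sigma\ge t\mid X=x)$ depends only on $x_{<t}$. For prefixes $x,y$ of length $t-1$ that extend $X_{\le n}$, put
$$\nu_t(x,y)=\frac{\mu_{n,t}(x)\,\mu_{n,t}(y)\,\mathbf 1\{x\sim y\}}{p(X_{\le n})\sum_{z\sim x}\mu_{n,t}(z)}.$$
This is symmetric in $x$ and $y$, and $\sum_y\nu_t(x,y)=\Pr(X_{<t}=x,\ \tau\ge t)$.

By condition 2, the event $\tau<\sigma$ requires a successful coin. With sums over $n<t\le n+B$, (3) gives
$$\Pr(\tau<\sigma)\le\sum_{t,x,y}\nu_t(x,y)\,\gamma_t(x)\,d(p_t^x,p_t^y),$$
$$\Pr(\sigma<\tau)\ge\sum_{t,x,y}\nu_t(x,y)\,(1-\gamma_t(x))\,d(p_t^x,p_t^y).$$
In the first line, use $\gamma_t(x)\le(1-\gamma_t(y))+\gamma_t(x)\gamma_t(y)$. By symmetry and the second line, the first term contributes at most $\Pr(\sigma<\tau)$.

For the second term, note that $x\sim y$ implies $r_t^x=r_t^y$. By (1) and symmetry, this term contributes at most
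$$2\kappa\sum_{t,x,y}\nu_t(x,y)\,\gamma_t(x)\,d(p_t^x,r_t^x)\le2\kappa\,\mathbb E\sum_{n<t\le\tau\wedge\sigma}d_t.$$
This proves (5).

*The case of $\Psi_d$.* Continue the schedule from $Z_n$ along $Y$ as well, independently, and let $\sigma'$ be its first cut. Toss the coins along the padded sequences for all $t>n$, and let $\rho\le\infty$ be the first success. The joint law is unchanged when $(X,\sigma)$ and $(Y,\sigma')$ are exchanged.

By condition 2, $\tau<\sigma$ holds exactly when $\rho<\sigma$, and $\tau\wedge\sigma=\rho\wedge\sigma$. Hence
$$\Pr(\tau<\sigma)\le\Pr(\sigma'\le\rho)+\Pr(\rho<\sigma\wedge\sigma')\le\Pr(\sigma\le\tau)+\mathbb E\sum_{n<t\le\rho\wedge\sigma\wedge\sigma'}d(p_t^X,p_t^Y).$$
Since $k=0$, we have $r_t^X=r_t^Y$. Applying (1) and symmetry gives (5). ∎

**Lemma 2.** *The plans and round ends of a decoder form a schedule with $D_{\mathsf H^2}\le2R$. Under token verification, also $D_{\mathsf{TV}}\le R$.*

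*Proof.* Conditions 1 and 2 are immediate. For histories in which a round ends at $n$, causality is the losslessness requirement.

Consider instead a history whose last cut is $m<n$, with $m=0$ if there is none. Its probability given $X$ is that of the history up to $m$, minus the probabilities of its extensions whose next cut lies in $(m,n]$. Each term depends only on $X_{\le n}$. So the schedule is causal.

Under token verification, $\mathsf{TV}(p_t^X,r_t^X)$ is at most the conditional probability that the round ends at $t$. This gives $D_{\mathsf{TV}}\le R$.

For a general decoder, condition on the history and plan of a round that starts after $n$, and let $\sigma$ be its end. By causality, $S_t=\Pr(\sigma>t\mid X)$ depends only on $X_{\le t}$. If $\sigma>t$, the draft began with $X_{n+1:t}$. Therefore
$$S_t\le\min\{1,\Lambda_t\}\le\sqrt{\Lambda_t}.\tag{6}$$

Put $G_t=\sum_{n<s\le t}\mathsf H^2(p_s^X,r_s^X)$. The conditional mean of $\sqrt{r_t^X(X_t)/p_t^X(X_t)}$ is $1-\mathsf H^2(p_t^X,r_t^X)$. Hence $\sqrt{\Lambda_t}\,e^{G_t}$ is a nonnegative supermartingale starting at $1$.

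For $a>0$, let $\rho$ be the first $t$ with $G_t>a$. Optional stopping and (6) give
$$\Pr(G_{\sigma-1}>a)=\mathbb E[S_\rho;\ \rho<\infty]\le e^{-a}.$$
Thus $\mathbb EG_\sigma\le2$. Summing over rounds completes the proof. ∎

**Lemma 3.** *For every schedule, some drafter uses at most $R+D_{\mathsf{TV}}$ expected rounds with token verification. Some drafter uses at most $6R+12D_{\mathsf H^2}$ with block verification.*

*Proof.* Draw $X$ together with the schedule. Let a round starting after $n$ use the plan in force at $n+1$, and end it as in Section 2 with fresh uniform variables. By causality, each committed block has the conditional law that the verifier produces from that plan.

This is a randomized policy in a finite-horizon Markov decision process, whose state is the committed prefix and whose action is the plan. Only $B$ positions of the plan matter, so the action sets are compact, and the transition laws are continuous. By backward induction, some deterministic function of the state, that is, a drafter, does at least as well. It suffices to bound the randomized policy.

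Condition on the start of a round after $n$. Let $\tau$ be its end and $\sigma$ the first cut after $n$. By condition 2, $\tau<\sigma$ requires a rejection.

For token verification, it follows that
$$1\le\Pr(\sigma\le\tau)+\mathbb E\sum_{n<t\le\tau\wedge\sigma}\mathsf{TV}(p_t^X,r_t^X).$$
Summing over rounds gives the first claim.

For block verification, take $d=\mathsf H^2$ and let $\psi(\lambda)=(1-\sqrt\lambda)_+^2$. Fix $t\le\sigma$, and write $z=\sqrt{\Lambda_{t-1}}$ and $\xi=\sqrt{r_t^X(X_t)/p_t^X(X_t)}$. Given $U$, $X_{<t}$ and $Z_{t-1}$, we have $\mathbb E\xi=1-d_t$ and $\mathbb E\xi^2\le1$.

- If $z\le1$, then $\mathbb E(1-z\xi)^2\le(1-z)^2+2d_t$.
- If $z>1$, then $\mathbb E(1-z\xi)_+^2\le\mathbb E(1-\xi)^2\le2d_t$.

Hence $\mathbb E\,\psi(\Lambda_{\tau\wedge\sigma})\le2\,\mathbb E\sum_{n<t\le\tau\wedge\sigma}d_t$. On the event $\tau<\sigma$ we have $\Lambda_\tau<U$, so $\psi(\Lambda_\tau)\ge\psi(U)$. Therefore
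$$\tfrac16=\mathbb E\,\psi(U)\le\Pr(\sigma\le\tau)+2\,\mathbb E\sum_{n<t\le\tau}d_t.$$
Summing over rounds gives the second claim. ∎

**Completing the proof.** Lemmas 1(a) and 3 give the upper bounds $2\Phi_{\mathsf{TV}}$ and $18\Phi_{\mathsf H^2}$. Lemmas 1(b) and 2 give $\Phi_{\mathsf{TV}}\le4R$ for token verification and $\Phi_{\mathsf H^2}\le10R$ for every decoder. The same argument applies to $\Psi$. ∎

For the last remark in Section 3.1, take any decoder. Lemmas 2 and 3, the bound $\mathsf{TV}\le\sqrt{2\mathsf H^2}$ and Cauchy–Schwarz give
$$T^*_{\rm tok}\le R+\sqrt{2\,\mathbb EN\cdot D_{\mathsf H^2}}\le3\sqrt{R\,\mathbb EN}.$$

### B.2 Proof of Theorem 2

The round ends of a $K$-draft decoder need not be causal. We first bound its total Hellinger cost, and then build a schedule that tracks it.

Let $\mathcal T$ be its number of rounds, and put $T=\mathbb E\mathcal T$ and $J=K(B+1)$. An *expert* $e=(m,j)$ is the plan that drafter $j$ assigns to $X_{\le m}$. For $t>m$, let $\ell_t(e)$ be its $\mathsf H^2$ distance from $p_t^X$ at position $t$. Let $e_t$ be the expert selected in the round that produces position $t$. Let $\mathcal A$ be the set of positions that are not last in their round.

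**Step 1: the Hellinger cost.** At a given position and prefix, let $p,q,\ell$ denote the target distribution, an expert's distribution and its loss. Define the distribution $g=\sqrt{pq}/(1-\ell)$, with $g=p$ if $\ell=1$. For $t\in\mathcal A$ and the expert $e_t$, both $p(X_t)$ and $q(X_t)$ are positive almost surely. Hence
$$2\ell_t(e_t)\le-2\log(1-\ell_t(e_t))=\log\frac{g(X_t)}{q(X_t)}+\log\frac{g(X_t)}{p(X_t)}.\tag{7}$$

Along each draft, the running product of $g/q$ is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, its maximum over all $K$ drafts and their prefixes exceeds $e^a$ with probability at most $Ke^{-a}$. So the first terms on the right of (7) sum to at most $T(1+\log K)$ in expectation.

For the second terms, define a law $Q$ on texts as follows. Choose each round's length and drafter uniformly from the $J$ possibilities. Draw the last token of the round from $p$ and the others from $g$. Then
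$$\frac{Q(X_{\le N})}{p(X_{\le N})}\ge J^{-\mathcal T}\prod_{t\in\mathcal A}\frac{g(X_t)}{p(X_t)}.$$
The left side has mean at most $1$. By Jensen's inequality, the second terms sum to at most $T\log J$ in expectation.

Each position outside $\mathcal A$ costs at most $1$. Altogether,
$$\mathbb E\sum_{t\le N}\ell_t(e_t)=O(T\log J).\tag{8}$$

**Step 2: a causal schedule.** Put $\eta=1/(B+1)$, so that $\eta N\le\mathcal T$. Let $u_m$ be uniform on the experts $(m,j)$, $1\le j\le K$. Starting from $\pi_1=u_0$, define
$$\bar\ell_t=\sum_e\pi_t(e)\ell_t(e),\qquad \pi_t'(e)=\pi_t(e)\,\frac{1-\ell_t(e)/2}{1-\bar\ell_t/2},\qquad \pi_{t+1}=(1-\eta)\pi_t'+\eta u_t.$$
Within a round, $\pi_{t+1}(e_{t+1})\ge(1-\eta)\pi'_t(e_t)$. At a round end, $\pi_{t+1}(e_{t+1})\ge\pi_t'(e_t)/J$. Therefore
$$1\ge\pi_N'(e_N)\ge J^{-\mathcal T}(1-\eta)^N\prod_{t\le N}\frac{1-\ell_t(e_t)/2}{1-\bar\ell_t/2}.$$
Using $e^{-a}\le1-a/2\le e^{-a/2}$ on $[0,1]$, we obtain
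$$\tfrac12\sum_t\bar\ell_t\le\sum_t\ell_t(e_t)+\mathcal T(2+\log J).\tag{9}$$

The schedule holds one expert, initially drawn from $\pi_1$. After position $t$, it replaces its expert $e$ by a draw from $\pi_t'$ with probability $\ell_t(e)/2$. It then replaces the result by a draw from $u_t$ with probability $\eta$. It cuts at every replacement, at every multiple of $B+1$, and at $N$.

This schedule is causal. By induction, its expert at position $t$ has law $\pi_t$ given $X$. Hence $D_{\mathsf H^2}=\mathbb E\sum_t\bar\ell_t$ and $R\le D_{\mathsf H^2}/2+3T$. By (8) and (9), both are $O(T\log J)$. Lemma 1(b) completes the proof. ∎

### B.3 Proof of Theorem 3

**The upper bound.** Run $q$ and a competitor $q'$ on the same output $X$, with the same variables $U_t$. Condition on both runs up to a position $n$ after which $q$ starts a round. Let $\tau$ and $\sigma$ be the first round ends of $q$ and $q'$ after $n$. As before, $\sigma\le(n+B+1)\wedge N$.

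For $n<t\le n+B$, write $p_t=p_t^X$ and $q_t=q_{n,t}^X$. Let $r_t$ be the draft distribution at $t$ of the round of $q'$ that contains position $n+1$. Set $r_t=0$ beyond that round's $B$ draft positions. That round began no later than $n$, so both $q_t$ and $r_t$ are functions of $c_{n,t}(X)$. Define
$$E_t=\{v:r_t(v)>q_t(v)\},\qquad\delta_t=p_t(E_t)-q_t(E_t).$$

Let $\Pr_t$ denote probability given both runs before position $t$. There are two cases with $\tau\ge t$.

*Case $\sigma\ge t$.* The event $\tau=t<\sigma$ requires $q_t(X_t)<U_tp_t(X_t)\le r_t(X_t)$. Therefore
$$\Pr\nolimits_t(\tau=t<\sigma)\le r_t(E_t)-q_t(E_t)=\delta_t+r_t(E_t)-p_t(E_t)\le\delta_t+\Pr\nolimits_t(\sigma=t).$$
The last step uses $r_t(E_t)-p_t(E_t)\le\mathsf{TV}(p_t,r_t)$ when $r_t$ is a distribution, and $E_t=\emptyset$ when $r_t=0$.

*Case $\sigma<t$.* Here
$$0\le\delta_t+\mathsf{TV}(p_t,q_t)\le\delta_t+\Pr\nolimits_t(\tau=t).$$

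Taking expectations and summing both cases over $t$ gives
$$\Pr(\tau<\sigma)\le\Pr(\sigma\le\tau)+\Pr(\sigma<\tau)+\mathbb E\sum_{n<t\le\tau\wedge(n+B)}\delta_t.$$
Hence $1\le3\Pr(\sigma\le\tau)+\mathbb E\sum_t\delta_t$. Summing over the rounds of $q$ yields
$$T(q)\le3T(q')+\Gamma,$$
where $\Gamma$ is the expected sum of $\delta_t$ over all draft positions verified by $q$.

The set $E_t$ is a function of the context. By (4), we may replace $p_t$ by $\bar p_{n,t}$ in $\mathbb E[\delta_t\mathbf 1\{\tau\ge t\}]$. This shows $\Gamma\le\mathsf{Cal}(q)$. Pinsker's inequality, Cauchy–Schwarz and $\mathbb E\sum\omega^q_{n,t}\le\mathbb EN$ then give $\mathsf{Cal}(q)\le\mathbb EN\sqrt{\Delta(q)/2}$.

For the remark on limited capacity, let $f(v)$ be the probability that $v\in E_t$, given the context and that $q$ starts a round after $n$. Then $\Gamma=\mathbb E\sum\omega^q_{n,t}\langle p_t-q_{n,t},f\rangle$. This is minus the derivative of the cross-entropy in the logit direction $f$.

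**Tightness.** Let $k=0$. Concatenate $M^2$ independent three-token words, append EOS, and take $B\ge N$. Each word is generated as follows.

1. The first token $i$ is uniform on $[M]$.
2. The second is uniform on $([M]\setminus\{i\})\cup\{*\}$.
3. The third is $1$ if the second is $*$, and $0$ otherwise.

Consider the drafter that proposes two uniform tokens of $[M]$ followed by $0$, and proposes $1$ after a committed $*$. It is rejected exactly at each $*$. So $T^*_{\rm tok}\le1+M$.

The words are independent, so survival weights from earlier words do not affect (4). The calibrated drafter is exact on the first token. On the second, it gives mass $1/M$ to $*$ and $(1-1/M)/M$ to each element of $[M]$. It is rejected there with probability $(M-1)/M^2$.

The surviving masses are $a=1/M$ for $*$ and $b=(1-1/M)^2$ for the other tokens. On the third token it proposes $1$ with probability $a/(a+b)$. This adds rejection probability $2ab/(a+b)$. The total per word is $(3-o(1))/M$, so $T(q)=(3-o(1))M$ as $M\to\infty$. ∎

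### B.4 Proof of Proposition 1

**(a)** Concatenate $m$ independent words and append EOS. Each word is $111$ with probability $\varepsilon=1/m$, and $000$ otherwise.

Let $q^\circ$ draw the first token of each new word from its true law and propose $1$ at the other two positions. Let it be exact on a word whose first token is committed. Then $T(q^\circ)=1+m(1-\varepsilon)=m$. Proposing $0$ instead gives $1+m\varepsilon=2$.

Now suppose every draft distribution of $q$ is within TV distance $\varepsilon$ of that of $q^\circ$. The round that produces the first token of a word proposes $0$ at the other two positions with some probabilities $a,b\le\varepsilon$. The word is passed without rejection with probability at most
$$(1-\varepsilon)ab+\varepsilon(1-a)(1-b)=\varepsilon-\varepsilon(a+b)+ab\le\varepsilon.$$
Hence $T(q)\ge m$, and $q^\circ$ is a local minimum.

**(b)** Let the text be $0^J1^{L-J}$ followed by EOS, with $J$ uniform on $\{0,\dots,L\}$ and $B=L+1$. Repeating the last committed token, or $0$ initially, takes at most two rounds.

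The minimizer of unweighted cross-entropy proposes the conditional marginals. From the prefix $0^n$, put $s=L+1-n$. At position $n+i$ it proposes $0$ with probability $(s-i)/s$. Along the run of zeros, the target probability is $(s-i)/(s-i+1)$. An output $0$ is thus accepted with probability $1-(i-1)/s\le1-(i-1)/B$.

A window of $w$ zeros is therefore free of rejections with probability at most $\exp(-w(w-1)/(2B))$, wherever its round began. Disjoint windows with $w=\lceil2\sqrt B\rceil$ give $\Omega(\sqrt B)$ expected rejections. ∎

### B.5 Proof of Theorem 4

**(a)** Fix a committed prefix, a position $t$, and the distributions fitted before $t$. Put
$$m(c,v)=\mathbb E\big[w_{n,t}^q(Y)\,\mathbf 1\{c_{n,t}(Y)=c,\ Y_t=v\}\big].$$
Let $\hat m(c,v)$ be its empirical average, and let $m(c)$ and $\hat m(c)$ denote sums over $v$. The triangle inequality gives
$$m(c)\,\|\bar p_{n,t}(\cdot\mid c)-q_{n,t}(\cdot\mid c)\|_1\le\|m(c,\cdot)-\hat m(c,\cdot)\|_1+|m(c)-\hat m(c)|.$$
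The weights lie in $[0,1]$, and there are at most $|\mathcal V|^{k+1}$ pairs $(c,v)$. Therefore
$$\mathbb E\sum_cm(c)\,\mathsf{TV}(\bar p_{n,t},q_{n,t})\le\sum_{c,v}\sqrt{\frac{m(c,v)}M}\le\sqrt{\frac{|\mathcal V|^{k+1}}M}\le\frac\varepsilon B.$$

View the algorithm as defining a random drafter, with independent samples for each prefix. The probability that a round starts at a prefix depends only on the samples for shorter prefixes. Hence $\mathbb E\,\mathsf{Cal}(q)\le\varepsilon\,\mathbb E\,T(q)$, and Theorem 3 gives the claim.

**(b)** Take a graph with $u$ vertices and minimum vertex cover size $\mathrm{vc}\ge1$. Fix $0<\delta<1$, and put
$$m=u\lceil1/\delta\rceil,\qquad s=\lceil\log_2(mu^m/\delta)\rceil.$$
List every edge $s$ times. The word $W_i$ of vertex $i$ starts with the token $i$. For each listed edge, it continues with the pair $(*,i)$ if $i$ is an endpoint, and with $(i,i)$ otherwise. The target is $m$ independent uniform words followed by EOS, and $B=N$. This instance has polynomial size.

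*Upper bound.* Fix a minimum cover, and draft the first token of each word uniformly. Every other token is determined by its position and its predecessor, unless the predecessor is $*$.

After $*$, propose the true vertex if the word's first token is committed. Otherwise propose the endpoint outside the cover, or either endpoint if both are in it. Only words of cover vertices cause a rejection, and each causes at most one. Hence
$$T^*_{\rm any}\le T^*_{\rm tok}\le1+\frac mu\,\mathrm{vc}\le(1+\delta)\frac mu\,\mathrm{vc}.$$

*Lower bound.* Take any decoder, with $T$ expected rounds. Consider the plan in force at the first position of a word. Let $\pi_i$ be the probability that it assigns to the rest of $W_i$, given the first token $i$.

For an edge $\{i,j\}$, there are $s$ positions where $W_i$ and $W_j$ have the same predecessor $*$ but different tokens. So $\pi_i\pi_j\le4^{-s}$, and $\{i:\pi_i\le2^{-s}\}$ is a vertex cover. Call the word *hard* if its vertex lies in this set. By causality, the vertex is independent of the plan. The expected number of hard words is thus at least $m\,\mathrm{vc}/u$.

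Each hard word either contains a round end or is accepted whole within one round. Every possible continuation has target probability at least $u^{-m}$. By (6), a given round accepts a given word whole, and that word is hard, with probability at most $u^m2^{-s}\le\delta/m$. Summing over rounds and words gives $m\,\mathrm{vc}/u\le T+\delta T$.

Both optima therefore lie within a factor $1+\delta$ of $(m/u)\,\mathrm{vc}$. Taking $\delta$ small proves the claim. ∎
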